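# From Distributional to Pointwise Individual Fairness: Sharp Violation Rates and a $\delta^{2/3}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Yurochkin and Sun showed that a model with distributional individual fairness tolerance $\delta$ violates pointwise individual fairness at tolerance $\tau$ with probability at most $\delta/\tau$. We determine how far this guarantee improves if the model may be changed by $\eta$ on average. Our results are worst-case over fair metrics, concern small $\tau$ and $\eta$ with $\delta\ll\tau$, and hold up to absolute constants. The output space has diameter one, and is either a Euclidean ball in $\mathbf R^K$ or the $K$-class simplex with total variation distance.

For $K\ge\tau^{-2}$, the optimal violation probability has four regimes: $\delta/\tau$, $(\delta/\tau)^2$, $(\delta/\tau)^4$ and zero. For every $K\ge2$ and $\eta\gg\delta$, the smallest tolerance that can be guaranteed at all inputs is of order $\min\{\sqrt K\delta,\ \delta^{2/3}+\delta/\sqrt\eta\}$. The lower bounds hold for finite input spaces with the $\ell_1$ metric. We also obtain the optimal modulus of continuity, at one prescribed small scale, for extensions of Lipschitz maps into these output spaces.

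## 1 Introduction

Individual fairness (Dwork et al., 2012) promises each person an outcome close to the outcomes of comparable people. Such a promise is hard to check from a sample. The SenSeI method of Yurochkin and Sun (2021) therefore trains and certifies an averaged condition, distributional individual fairness (DIF). Its link to the original promise is Markov's inequality: if a model is $(\epsilon,\delta)$-DIF, then at most a $\delta/\tau$ fraction of people have an $\epsilon$-neighbor whose outcome differs from theirs by more than $\tau$.

For the certified model itself, this bound is tight up to a constant. However, one may deploy a nearby model instead. We ask how much pointwise fairness a DIF certificate provides when this freedom is used optimally.

For scalar outputs, a Lipschitz envelope removes all violations at tolerance $O(\delta)$. For vectors of logits or class probabilities, the answer is different. We treat both kinds of output, normalized to have diameter one, in the worst case over fair metrics and for small tolerances. Our contributions are:

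1. We give repairs that reduce the violation probability to $O((\delta/\tau)^2)$ at average cost $O(\delta)$, and to $O((\delta/\tau)^4)$ at average cost $O(\delta+(\delta/\tau)^2)$. The latter cost suffices to remove every violation once $\tau\gg\delta^{2/3}$. None of these bounds depends on a dimension.
2. We construct examples showing that, in high output dimension, these rates and the boundaries between them are optimal up to constants.
3. We find the order of the best tolerance that can be guaranteed at every input, for each output dimension and each small repair budget $\eta\gg\delta$.
4. We deduce a sharp extension theorem. At a single prescribed scale, the optimal dimension-free exponent is $2/3$, whereas Minty's theorem gives $1/2$.

## 2 Repairing distributionally fair models

### 2.1 The repair problem

Let $\mathcal X$ be a measurable space with a probability measure $P$ and a separable, jointly measurable pseudometric $d_{\mathcal X}$. For $K\ge2$, the output space $\mathcal Y$ is one of the following:

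- the **ball** $\{y\in\mathbf R^K:|y|_2\le\frac12\}$, with $\|\cdot\|=|\cdot|_2$;
- the **simplex** $\{y\in\mathbf R_+^K:|y|_1=1\}$, with the total variation norm $\|\cdot\|=\frac12|\cdot|_1$.

Every result below holds for both choices. A model is a measurable map $\mathcal X\to\mathcal Y$.

**Definition 2.1** (Yurochkin and Sun, 2021). Let $\epsilon,\delta>0$. A model $h$ is $(\epsilon,\delta)$-DIF if $\mathbf E\|h(X)-h(X')\|\le\delta$ for every random pair $(X,X')$ with $X\sim P$ and $\mathbf E\,d_{\mathcal X}(X,X')\le\epsilon$.

We call $(\mathcal X,d_{\mathcal X},P,h)$ an *instance* if $h$ is $(\epsilon,\delta)$-DIF. For a second model $g$, define

$$
\begin{gathered}
\operatorname{osc}_g(x)=\sup_{d_{\mathcal X}(x,x')\le\epsilon}\|g(x)-g(x')\|,\\
\operatorname{viol}_\tau(g)=P(\operatorname{osc}_g>\tau),\qquad
\operatorname{err}(g)=\mathbf E_P\|g(X)-h(X)\|,
\end{gathered}
$$

using outer probability if necessary.

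**Definition 2.2.** The *optimal violation probability* is

$$
p_K(\delta,\tau,\eta)=\sup_{\text{instances}}\ \inf\{\operatorname{viol}_\tau(g):\operatorname{err}(g)\le\eta\}.
$$

The *optimal uniform tolerance* $T_K(\delta,\eta)$ is the infimum of those $\tau$ for which every instance admits a model $g$ with $\operatorname{err}(g)\le\eta$ and $\operatorname{osc}_g(x)\le\tau$ for all $x\in\mathcal X$.

Neither quantity depends on $\epsilon$, because $d_{\mathcal X}$ can be rescaled. The proposition in Section 2.2 of Yurochkin and Sun (2021) gives $p_K\le\delta/\tau$ by taking $g=h$.

The budget $\eta$ measures accuracy. If a loss is 1-Lipschitz in the prediction, replacing $h$ by $g$ raises the risk by at most $\operatorname{err}(g)$. Conversely, if the label is $h(X)$ and the loss is the output distance, then $h$ has risk zero and $g$ has risk $\operatorname{err}(g)$. Our lower bounds therefore apply to every accurate model for that task, however it was trained.

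### 2.2 Three repairs

Put $d=(\delta/\epsilon)d_{\mathcal X}$, so that $\epsilon$-neighbors are the pairs with $d\le\delta$. Define

$$
\varphi_x(y)=\sup_{z\in\mathcal X}\{\|y-h(z)\|-d(x,z)\},\qquad
r(x)=\varphi_x(h(x)),\qquad
s(x)=\min_{y\in\mathcal Y}\varphi_x(y). \tag{1}
$$

The function $r$ is the value of SenSeI's inner maximization at the multiplier $\delta/\epsilon$. We call $s$ the *slack*. It is within a factor of two of $r$, it is 1-Lipschitz for $d$, and DIF implies $\mathbf E s\le\delta$ (Lemma A.1). Our repairs start from a model whose regularity adapts to the slack.

**Proposition 2.3** (stable centers). For every map $h:\mathcal X\to\mathcal Y$ there is a model $G$ such that, for all $x,x'$,

$$
\|G(x)-h(x)\|\le6s(x),\qquad
\|G(x)-G(x')\|\le12\sqrt{s(x)\,d(x,x')}+6\,d(x,x').
$$

For $\tau\gg\delta$, the model $G$ can violate tolerance $\tau$ only where the slack is at least of order $\tau^2/\delta$. Fix a default output $y_0\in\mathcal Y$ and set $\sigma=\tau^2/(48^2\delta)$. We use three repairs.

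- **Centering.** Output $G(x)$.
- **Hard cutoff.** Output $G(x)$ if $s(x)\le t$ and $y_0$ otherwise, for a suitable $t\in[\sigma/2,\sigma]$.
- **Soft cutoff.** Output $\chi(x)G(x)+(1-\chi(x))y_0$, where $\chi=(1-s/\sigma)_+$.

The soft cutoff has oscillation $O(\sqrt{\sigma\delta}+\delta/\sigma+\delta)$. The first two terms balance at $\delta^{2/3}$.

### 2.3 Related work

One line of work relaxes individual fairness to make it learnable. Rothblum and Yona (2018) allow violations on a small fraction of random pairs, and Yurochkin and Sun (2021) bound the effect of an adversarial transport plan. Another line modifies a trained model, by randomized smoothing (Yeom and Fredrikson, 2020) or graph smoothing (Petersen et al., 2021). Petersen et al. observe empirically that projecting onto the Lipschitz constraints can cost substantial accuracy. We know of no previous determination of $p_K$ or $T_K$.

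The closest mathematical work concerns extension of maps. A 1-Lipschitz map into the ball, defined on a subset of any metric space, has a $\sqrt K$-Lipschitz extension (McShane, 1934, applied coordinatewise). It also has a $\frac12$-Hölder extension with constant one (Minty, 1970). At scale $t$, these give oscillation $\min\{\sqrt Kt,\sqrt t\}$, the best earlier bound we know. Corollary 3.3 replaces it by the sharp order $\min\{\sqrt Kt,t^{2/3}\}$.

We borrow several tools for the upper bounds. Square-root stability of Chebyshev centers in Hilbert space is classical (Szeptycki and Van Vleck, 1982), and Cheng et al. (2026) use a related Hölder regularization for sphere-valued maps. The embedding of $\ell_1$ into squared $L_2$ by indicator functions is standard. Our $\sqrt K$ upper bound adapts the usual combination of a Lipschitz convex-valued map with a Steiner-type selection; see Przesławski and Yost (1995) and Benyamini and Lindenstrauss (2000). Kovalev (2026) gives sharp constants for extending convex-valued maps.

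Our cube example descends from the twisted cubes of Johnson, Lindenstrauss and Schechtman (1986), which Naor and Rabani (2017) adapted to Hölder maps. Attaching terminals to a graph by long edges is also a known device (Călinescu et al., 2005; Charikar et al., 2010). Our lattice example combines a Kashin (1977) embedding with averaged derivatives, in the spirit of Johnson and Lindenstrauss (1984) and, for $\ell_1$ targets, Makarychev and Makarychev (2010).

A twisted cube of dimension about $t^{-4/3}$ already yields the lower bound $t^{2/3}$ for the ball. We supply the matching upper bound, reach the lower bound in the optimal dimension $t^{-2/3}$, and determine how much probability mass the violations must carry.

## 3 Theoretical limits of repair

This section states the main results. All proofs are in Appendix A.

**Notation.** The letters $c$ and $C$ denote a sufficiently small and a sufficiently large positive absolute constant. The symbol $\asymp$ means equality up to absolute constant factors. We write $u=\delta/\tau$.

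**Theorem 3.1.** Suppose $C\delta\le\tau\le c$, $\ 0\le\eta\le c$ and $K\ge\tau^{-2}$. Then

$$
p_K(\delta,\tau,\eta)\asymp
\begin{cases}
u & \text{if }\eta\le c\delta,\\
u^2 & \text{if }C\delta\le\eta\le cu^2,\\
u^4 & \text{if }\eta\ge Cu^2\text{ and }\tau\le c\delta^{2/3},\\
0 & \text{if }\eta\ge C\max\{\delta,u^2\}\text{ and }\tau\ge C\delta^{2/3}.
\end{cases}
$$

The upper bounds hold for every $K\ge2$. The lower bounds hold on finite subsets of $\ell_1$.

The four cases cover the stated range apart from constant-factor windows at their boundaries. With a small constant budget $\eta$, the violation probability is of order $\delta^{4/3}$ at $\tau=c\delta^{2/3}$, and it is zero at $\tau=C\delta^{2/3}$. At both tolerances, Markov's inequality gives only $O(\delta^{1/3})$.

The next result determines when violations can be eliminated, in every output dimension.

**Theorem 3.2.** For every $K\ge2$ and $C\delta\le\eta\le c$,

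$$
T_K(\delta,\eta)\asymp\min\Big\{\sqrt K\,\delta,\ \ \delta^{2/3}+\frac{\delta}{\sqrt\eta}\Big\}.
$$

The lower bound holds on finite subsets of $\ell_1$.

In particular, for small $\delta$ there is a task with $O(\delta^{-2/3})$ classes whose true class probabilities are $(\epsilon,\delta)$-DIF, yet every model within a small constant of them in average total variation separates some pair of $\epsilon$-neighbors by $\Omega(\delta^{2/3})$.

The same proofs give a statement without a probability measure. Let $\omega_K(t)$ be the infimum of those $\tau$ with the following property. Every 1-Lipschitz map from a subset of a metric space into $\mathcal Y$ has an extension $g$ to the whole space, with values in $\mathcal Y$, such that $\|g(x)-g(x')\|\le\tau$ whenever $x$ and $x'$ are within distance $t$.

**Corollary 3.3.** For $K\ge2$ and $0<t\le c$, we have $\omega_K(t)\asymp\min\{\sqrt K\,t,\ t^{2/3}\}$.

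The extension is allowed to depend on $t$. This is necessary for any dimension-free exponent above $1/2$ (Remark A.6).

## 4 Hard instances

The main lower bounds share one construction. We begin with a graph on which $h$ changes quickly along edges but slowly over long distances. We then attach a long path to each vertex and place most of the population at the far ends of the paths.

**A common output space.** Let $Q=[-1,1]^k$ with $2k\le K$. On $\mathbf R^k$ we use the normalized quantities

$$
\|a\|_{(p)}=\Big(\frac1k\sum_j|a_j|^p\Big)^{1/p},\qquad \langle a,b\rangle=\frac1k\sum_ja_jb_j.
$$

Write $\operatorname{clip}$ for coordinatewise truncation to $[-1,1]$. Define $\iota:Q\to\mathcal Y$ and $\kappa:\mathcal Y\to Q$ as follows, padding $\iota$ with zeros.

- For the ball, $\iota(a)=a/(2\sqrt k)$ and $\kappa(y)_j=\operatorname{clip}(2\sqrt k\,y_j)$.
- For the simplex, $\iota(a)=(\mathbf 1+a,\mathbf 1-a)/(2k)$ and $\kappa(y)_j=\operatorname{clip}(k(y_j-y_{k+j}))$.

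Since $\|\cdot\|_{(1)}\le\|\cdot\|_{(2)}$, in both cases

$$
\kappa\circ\iota=\mathrm{id},\qquad
\|\iota(a)-\iota(b)\|\le\tfrac12\|a-b\|_{(2)},\qquad
\|\kappa(y)-\kappa(y')\|_{(1)}\le2\|y-y'\|. \tag{2}
$$

**Cores.** A *core* consists of a finite set $V\subset\mathbf Z^n$, a probability measure $\mu$ on $V$, a map $f:V\to Q$ and an integer $m\ge2$ such that

$$
\|f(v)-f(v')\|_{(2)}\le\delta\,(|v-v'|_1+m)\qquad\text{for all }v,v'\in V. \tag{3}
$$

Its *edges* are the pairs in $V$ at $\ell_1$ distance one.

**The instance of a core.** Let $\mathcal X=V\times\{0,\dots,m\}$. Give it the $\ell_1$ metric through the embedding $(v,j)\mapsto(v,je_v)\in\mathbf Z^n\times\mathbf Z^V$, and let $\epsilon=1$. Set $h(v,j)=\iota(f(v))$. Under $P$, the vertex has law $\mu$, and the level $J$ is independent of it, with

$$
P(J=0)=\frac1{2m},\qquad P(J=j)=\frac1{2m^2}\quad(0<j<m).
$$

The remaining mass, which is at least $1/2$, is at level $m$.

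Lemma A.3 shows that $h$ is $(1,\delta)$-DIF. We choose cores with $m\asymp u^{-2}$ on which a fair model must stay far from $h$. A repair then has three options, which explain the exponents in Theorem 3.1.

- It can follow $h$ on level $0$. This causes violations of mass about $1/m\asymp u^2$.
- It can leave $h$ abruptly along each path. This causes violations of mass about $1/m^2\asymp u^4$.
- It can leave $h$ gradually along the paths. This requires $m\tau\gtrsim1$, that is, $\tau\gtrsim\delta^{2/3}$.

## 5 Summary and discussion

We determined the worst-case pointwise guarantees obtainable from a DIF certificate, for bounded Euclidean outputs and for distributions over classes. In high output dimension, a small change to the model improves the exponent in Markov's bound from one to two, and a larger change improves it to four. Violations can always be removed once the budget is large enough and the tolerance reaches the order of $\min\{\sqrt K\delta,\delta^{2/3}\}$.

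Our lower bounds use $\ell_1$ metrics, or equivalently Hamming metrics after unary coding. They do not apply to Mahalanobis metrics, for which dimension-free Lipschitz extension is available into Hilbert space (Kirszbraun, 1934) and, by a recent preprint, into $\ell_1$ (OpenAI, 2026). We make no claim of computational efficiency, since the repairs involve a global maximization over $\mathcal X$. Finally, we have not determined the full dependence of $p_K$ on $K$ in the intermediate range $u^{-2}\ll K\ll\tau^{-2}$.

## A Proofs

### A.1 Slack and stable centers

The function $\varphi_x(y)$ in (1) is convex and 1-Lipschitz in $y$, and 1-Lipschitz in $x$ with respect to $d$. Taking $z=x$ gives

$$
\varphi_x(y)\ge\|y-h(x)\|. \tag{4}
$$

**Lemma A.1.** The slack $s$ is 1-Lipschitz for $d$, and $0\le s\le r\le2s$. If $h$ is $(\epsilon,\delta)$-DIF, then $\mathbf Es\le\mathbf Er\le\delta$.

*Proof.* The Lipschitz property and $0\le s\le r$ follow from the definitions. If $y$ minimizes $\varphi_x$, then (4) gives $r(x)\le\varphi_x(y)+\|y-h(x)\|\le2s(x)$.

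Choose a sequence $(z_i,h(z_i))$ that is dense in the graph of $h$. The supremum defining $r$ may be restricted to this sequence, so $r$ is measurable. Given $\beta>0$, let $z(x)$ be the first $z_i$ that comes within $\beta$ of the supremum. Then $d(x,z(x))\le1+\beta$. Put

$$
a=\mathbf E\|h(X)-h(z(X))\|,\qquad b=\mathbf E\,d(X,z(X)).
$$

If $b\le\delta$, DIF gives $a\le\delta$. If $b>\delta$, independently move $X$ to $z(X)$ with probability $\delta/b$, and otherwise leave it fixed. DIF then gives $a\delta/b\le\delta$, so $a\le b$. In both cases $\mathbf Er\le a-b+\beta\le\delta+\beta$. Let $\beta\to0$. ∎

*Proof of Proposition 2.3 for the ball.* Define

$$
\psi_x(y)=\sup_z\{|y-h(z)|_2-2d(x,z)\},
$$

and let $G(x)$ minimize $\psi_x$ over $\mathcal Y$. Since $|y-h(x)|_2\le\psi_x(y)\le\varphi_x(y)$, we have $|G(x)-h(x)|_2\le s(x)$.

Fix $x$ and $y\in\mathcal Y$, and write $\bar y=G(x)$. Let $\mathcal S$ be the closure of $\{(h(z),d(x,z)):d(x,z)\le1\}$. It is compact. Points $z$ with $d(x,z)>1$ give negative values in the definition of $\psi_x$, so on $\mathcal Y$

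$$
\psi_x(\cdot)=\max_{(w,t)\in\mathcal S}\{|\cdot-w|_2-2t\}.
$$

For $0<\alpha<1$, let $(w_\alpha,t_\alpha)$ be a maximizer at $y_\alpha=\bar y+\alpha(y-\bar y)$. Minimality of $\bar y$ gives $|y_\alpha-w_\alpha|_2\ge|\bar y-w_\alpha|_2$. Square this inequality, divide by $\alpha$, and pass to a convergent subsequence as $\alpha\to0$. We obtain a maximizer $(w,t)$ at $\bar y$ with $(y-\bar y)\cdot(\bar y-w)\ge0$. Writing $\rho=|\bar y-w|_2$, it follows that

$$
\psi_x(y)-\psi_x(\bar y)\ge|y-w|_2-\rho\ge\sqrt{\rho^2+|y-\bar y|_2^2}-\rho. \tag{5}
$$

Since $\rho-2t=\psi_x(\bar y)\ge0$,

$$
\rho\le|\bar y-h(x)|_2+|h(x)-w|_2\le s(x)+r(x)+t\le3s(x)+\rho/2.
$$

Hence $\rho\le6s(x)$.

Now take $y=G(x')$. The functions $\psi_x$ and $\psi_{x'}$ differ by at most $2d(x,x')$, so the left side of (5) is at most $4d(x,x')$. Therefore

$$
|G(x)-G(x')|_2^2\le48\,s(x)d(x,x')+16\,d(x,x')^2.\qquad∎
$$

*Proof of Proposition 2.3 for the simplex.* Give $\Omega=\{1,\dots,K\}\times[0,1]$ one half of the product of counting measure and Lebesgue measure. Let $\Phi(y)(i,t)=\mathbf 1\{t\le y_i\}$, so that

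$$
\|\Phi(y)-\Phi(y')\|_{L_2}^2=\|y-y'\|.
$$

On the closed convex set of $[0,1]$-valued functions in $L_2(\Omega)$, define

$$
\Psi_x(F)=\sup_z\{\|F-\Phi(h(z))\|_{L_2}^2-d(x,z)\}.
$$

This functional is continuous, and $\Psi_x(F)-\|F\|_{L_2}^2$ is convex. It therefore has a unique minimizer $F_x$, which satisfies

$$
\Psi_x(F)\ge\Psi_x(F_x)+\|F-F_x\|_{L_2}^2.
$$

Apply this with $F=F_{x'}$, exchange $x$ and $x'$, and add. Since $|\Psi_x-\Psi_{x'}|\le d(x,x')$, we get the first inequality below. The second follows by taking $z=x$ and using $\Psi_x(\Phi(y))=\varphi_x(y)$:

$$
\|F_x-F_{x'}\|_{L_2}^2\le d(x,x'),\qquad
\|F_x-\Phi(h(x))\|_{L_2}^2\le\Psi_x(F_x)\le s(x). \tag{6}
$$

To return from $L_2$ to $\ell_1$, let $\theta(a)=3a^2-2a^3$. For $a,a'\in[0,1]$ and $b\in\{0,1\}$, we have $\theta(b)=b$ and $0\le\theta'(a)\le6|a-b|$. Consequently,

$$
|\theta(a)-b|\le3|a-b|^2,\qquad
|\theta(a)-\theta(a')|\le6|a-b||a-a'|+3|a-a'|^2.
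$$

Define $W(x)\in\mathbf R_+^K$ by $W_i(x)=\int_0^1\theta(F_x(i,t))\,dt$. Integrate the last two inequalities over $\Omega$ with $a=F_x$, $a'=F_{x'}$ and $b=\Phi(h(x))$. By (6) and Cauchy–Schwarz,

$$
\|W(x)-h(x)\|\le3s(x),\qquad
\|W(x)-W(x')\|\le6\sqrt{s(x)d(x,x')}+3d(x,x').
$$

Finally, retract $\mathbf R_+^K$ onto the simplex. Set $\nu(w)=w/|w|_1$ if $|w|_1\ge1$, and $\nu(w)=w+(1-|w|_1)e_1$ if $|w|_1\le1$. Each formula is 2-Lipschitz in $\ell_1$ on its region, and the two agree on the common boundary. Splitting a segment at that boundary shows that $\nu$ is 2-Lipschitz. Take $G=\nu\circ W$. ∎

In both cases $G$ is continuous for $d$, and hence measurable.

### A.2 Upper bounds

*Proof of the upper bounds in Theorem 3.1.* For the first case, take $g=h$. Since $\operatorname{osc}_h\le\delta+r$, Lemma A.1 and Markov's inequality give $\operatorname{viol}_\tau(h)\le2u$.

For the other cases, assume $\tau\ge200\delta$. Then $\sigma\ge4\delta$ and $\delta/\sigma=2304u^2$. Proposition 2.3 gives

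$$
s(x)\le\sigma\quad\Longrightarrow\quad\operatorname{osc}_G(x)\le\tau/4+6\delta\le\tau/2. \tag{7}
$$

**Centering.** We have $\operatorname{err}(G)\le6\delta$ and $\operatorname{viol}_\tau(G)\le P(s>\sigma)\le\delta/\sigma$. This proves the second case.

**Hard cutoff.** Let $g_t$ be the repair with threshold $t\in[\sigma/2,\sigma]$. Then $\operatorname{err}(g_t)\le6\delta+2\delta/\sigma$. If $|s(x)-t|>\delta$, all neighbors of $x$ lie on the same side of the threshold as $x$. By (7), $\operatorname{osc}_{g_t}(x)\le\tau$ for such $x$. For $t$ uniform on $[\sigma/2,\sigma]$,

$$
\mathbf E_t\,P(|s-t|\le\delta)\le\frac{4\delta}{\sigma}\,P(s\ge\sigma/4)\le16\Big(\frac\delta\sigma\Big)^2.
$$

Some $t$ therefore gives $\operatorname{viol}_\tau(g_t)=O(u^4)$. In the third case $u^2\ge\delta$, so $\operatorname{err}(g_t)=O(u^2)$, as required.

**Soft cutoff.** For this repair, $\operatorname{err}(g)\le6\delta+\mathbf E(1-\chi)\le6\delta+\delta/\sigma$. Moreover,

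$$
g(x)-g(x')=\chi(x)\big(G(x)-G(x')\big)+\big(\chi(x)-\chi(x')\big)\big(G(x')-y_0\big).
$$

Suppose $d(x,x')\le\delta$. The first term vanishes unless $s(x)<\sigma$, so by (7) its norm is at most $\tau/2$. The second term has norm at most $\delta/\sigma$, which is at most $\tau/2$ when $\tau\ge17\delta^{2/3}$. Thus

$$
\tau\ge\max\{200\delta,17\delta^{2/3}\}\quad\Longrightarrow\quad
\sup_x\operatorname{osc}_g(x)\le\tau,\quad\operatorname{err}(g)\le6\delta+2304u^2. \tag{8}
$$

This proves the fourth case. ∎

**Lemma A.2.** For every map $h:\mathcal X\to\mathcal Y$ there is a model $g$ with $\|g(x)-h(x)\|\le2s(x)$ that is $9\pi\sqrt K$-Lipschitz for $d$.

*Proof.* The set $A_x=\{y\in\mathcal Y:\varphi_x(y)\le2s(x)\}$ is nonempty, compact and convex. By (4), it lies within distance $2s(x)$ of $h(x)$.

We first show that $x\mapsto A_x$ is 9-Lipschitz in Hausdorff distance. Put $t=d(x,x')$ and $s'=s(x')$. If $t=0$, then $A_x=A_{x'}$. Otherwise take $y\in A_x$, so that $\varphi_{x'}(y)\le2s'+3t$. Let $y^*$ minimize $\varphi_{x'}$, and set

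$$
\alpha=\frac{3t}{s'+3t},\qquad y'=(1-\alpha)y+\alpha y^*.
$$

Convexity gives $\varphi_{x'}(y')\le2s'$, so $y'\in A_{x'}$. By (4), $\|y-y'\|\le\alpha(3s'+3t)\le9t$.

It remains to select a point from each set. Let $U\in[-1,1]^K$ have independent coordinates with density $\cos^2(\pi a/2)$. For a compact convex set $A$ with support function $\Lambda_A$, put $\operatorname{sel}(A)=\mathbf E\nabla\Lambda_A(U)$. This point lies in $A$, because the gradient exists and belongs to $A$ almost surely. Integration by parts gives

$$
\operatorname{sel}(A)_i=\mathbf E[\Lambda_A(U)\zeta_i],\qquad\zeta_i=\pi\tan(\pi U_i/2).
$$

The $\zeta_i$ are orthogonal and have second moment $\pi^2$. By Bessel's inequality,

$$
|\operatorname{sel}(A)-\operatorname{sel}(A')|_2\le\pi\sup_{[-1,1]^K}|\Lambda_A-\Lambda_{A'}|.
$$

The supremum is at most the $\ell_1$ Hausdorff distance between $A$ and $A'$. Since $|\cdot|_1\le\sqrt K|\cdot|_2$, the selection is $\pi\sqrt K$-Lipschitz for either output norm. Take $g(x)=\operatorname{sel}(A_x)$. ∎

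*Proof of the upper bound in Theorem 3.2.* Lemmas A.1 and A.2 give tolerance $9\pi\sqrt K\delta$ with error at most $2\delta$. Alternatively, apply (8) with $\tau=200(\delta^{2/3}+\delta/\sqrt\eta)$. The error is then at most $6\delta+\eta/2\le\eta$. ∎

### A.3 Lower bounds

For a model $g$ on the instance of a core, put

$$
\Gamma(v)=\kappa(g(v,0)),\qquad D(g)=\mathbf E_\mu\|\Gamma-f\|_{(1)}.
$$

**Lemma A.3.** On the instance of a core, $h$ is $(1,\delta)$-DIF. For every model $g$ and every $\tau>0$,

$$
D(g)\le4m\operatorname{err}(g), \tag{9}
$$

$$
D(g)\le4\operatorname{err}(g)+2m\tau+4m^2\operatorname{viol}_\tau(g). \tag{10}
$$

The term $4\operatorname{err}(g)$ in (10) may be omitted if $g=h$ on level $m$.

*Proof.* Let $x=(v,j)$ and $x'=(v',j')$. If $v\ne v'$, then $d_{\mathcal X}(x,x')=|v-v'|_1+j+j'$. By (2) and (3),

$$
\|h(x)-h(x')\|\le\tfrac\delta2\big(d_{\mathcal X}(x,x')+m-j\big). \tag{11}
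$$

This also holds if $v=v'$, when the left side is zero. Since $\mathbf E(m-J)\le\frac12+\frac14$, taking expectations proves DIF.

By (2), $D(g)\le2\mathbf E_\mu\|g(v,0)-h(v,0)\|$. Level $0$ has mass $1/(2m)$, which gives (9).

For (10), use $h(v,0)=h(v,m)$ to write

$$
D(g)\le2\mathbf E_\mu\|g(v,m)-h(v,m)\|+2\mathbf E_\mu\|g(v,0)-g(v,m)\|.
$$

The first term is at most $4\operatorname{err}(g)$, and it vanishes if $g=h$ on level $m$. Each level has mass at least $1/(2m^2)$. Hence the vertices whose paths contain a point with $\operatorname{osc}_g>\tau$ have $\mu$-measure at most $2m^2\operatorname{viol}_\tau(g)$. For these vertices $\|g(v,0)-g(v,m)\|\le1$. For all others it is at most $m\tau$. ∎

The first core forces violations at a constant fraction of its vertices.

**Lemma A.4** (cube core). Let $k$ be a power of two, and let $m\ge\max\{2,1/(\delta^2k)\}$ be an integer. There is a core with these values of $k$ and $m$ that has the following property. If $\Gamma:V\to Q$ satisfies $\mathbf E_\mu\|\Gamma-f\|_{(1)}\le1/32$, then the vertices incident to an edge $vv'$ with

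$$
\|\Gamma(v)-\Gamma(v')\|_{(1)}>\frac1{4\sqrt k}
$$

have $\mu$-measure at least $1/8$.

*Proof.* Let $V=\{0,1\}^k$ with the uniform measure, and put $b_i(v)=2v_i-1$. Let $H_1,\dots,H_k\in\{\pm1\}^k$ be the columns of a Hadamard matrix. They are orthonormal for $\langle\cdot,\cdot\rangle$. Define

$$
Z(v)=\frac1{\sqrt k}\sum_ib_i(v)H_i,\qquad f=\operatorname{clip}(Z).
$$

Condition (3) holds by the arithmetic–geometric mean inequality:

$$
\|f(v)-f(v')\|_{(2)}\le2\sqrt{|v-v'|_1/k}\le\delta(|v-v'|_1+m).
$$

Each coordinate of $Z$ has second moment one and fourth moment at most three. For all real $z$, we have $z\operatorname{clip}(z)\ge z^2-z^4/6$. Indeed, this is clear for $|z|\le1$, and otherwise follows from $1-|z|+|z|^3/6\ge1-2\sqrt2/3>0$. Hence $\mathbf E\langle f,Z\rangle\ge1/2$.

Also $\|Z\|_{(2)}=1$ and $\mathbf E\|\Gamma-f\|_{(2)}^2\le2\mathbf E\|\Gamma-f\|_{(1)}\le1/16$. With $a_i(v)=\langle\Gamma(v),H_i\rangle$, Cauchy–Schwarz gives

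$$
\frac14\le\mathbf E\langle\Gamma,Z\rangle=\frac1{\sqrt k}\sum_i\mathbf E[b_i(v)a_i(v)]. \tag{12}
$$

Let $v^i$ be $v$ with coordinate $i$ flipped. Call the edge $vv^i$ *long* if it satisfies the inequality in the lemma, and *short* otherwise. On a short edge, $|a_i(v)-a_i(v^i)|\le1/(4\sqrt k)$. Pairing endpoints gives

$$
\mathbf E\big[b_i(v)a_i(v)\mathbf 1\{vv^i\text{ is short}\}\big]\le\frac1{8\sqrt k}.
$$

Short edges thus contribute at most $1/8$ to the right side of (12).

For every $v$, we have $k^{-1/2}\sum_i|a_i(v)|\le\|\Gamma(v)\|_{(2)}\le1$. Long edges therefore contribute at most the measure of the vertices incident to one. That measure must be at least $1/8$. ∎

*Proof of the lower bounds in Theorem 3.1.*

**First case.** Let $\mathcal X=\{0,1,N\}\subset\mathbf Z$, where $N\ge1+2/\delta$, and let $\epsilon=1$. Give each of $0$ and $1$ mass $u/8$. Choose $h$ with $\|h(0)-h(1)\|=2\tau$ and $h(N)=h(0)$. Then

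$$
\|h(x)-h(x')\|\le\tfrac\delta2|x-x'|+2\tau\mathbf 1\{x\ne N\},
$$

so $h$ is $(1,\delta)$-DIF. If $\|g(0)-g(1)\|\le\tau$, then $\operatorname{err}(g)\ge u\tau/8=\delta/8$. Hence $\operatorname{err}(g)<\delta/8$ forces $\operatorname{viol}_\tau(g)\ge u/4$.

**Second and third cases.** Choose a power of two $k$ with

$$
\frac1{128\tau^2}<k\le\frac1{64\tau^2},
$$

and let $m=\lceil128/u^2\rceil\le129/u^2$. Then $2k\le K$, $\ m\ge1/(\delta^2k)$ and $2\tau\le1/(4\sqrt k)$.

Use the instance of the cube core. By (2), if $v$ is incident to a long edge, then $\operatorname{osc}_g(v,0)>\tau$. Level $0$ has mass $1/(2m)$, so Lemma A.4 gives

$$
D(g)\le\frac1{32}\quad\Longrightarrow\quad\operatorname{viol}_\tau(g)\ge\frac1{16m}. \tag{13}
$$

In the second case, $\operatorname{err}(g)\le cu^2\le1/(128m)$. By (9) and (13), $\operatorname{viol}_\tau(g)\ge u^2/2064$.

In the third case, we may assume $\eta\le1/384$ and $\tau\le\delta^{2/3}/30$. Each of the first two terms in (10) is then at most $1/96$. If $\operatorname{viol}_\tau(g)\le1/(384m^2)$, the third term is also at most $1/96$. This gives $D(g)\le1/32$, and (13) yields a contradiction. Thus $\operatorname{viol}_\tau(g)>1/(384m^2)$, which is of order $u^4$. ∎

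The cube has dimension about $\tau^{-2}$. The next core forces a violation in dimension about $(\tau/\delta)^2$, which is optimal by Lemma A.2.

**Lemma A.5** (lattice core). Let $k\ge1$ and $m=128k$, and suppose $m\delta\le1/24$. There is a core with these values of $k$ and $m$ that has the following property. If $\Gamma:V\to Q$ satisfies $\|\Gamma(v)-\Gamma(v')\|_{(1)}\le\delta\sqrt k/12$ on every edge, then $\mathbf E_\mu\|\Gamma-f\|_{(1)}\ge1/8$.

*Proof.* Put $n=64k$. We first find a matrix $B\in\{\pm1\}^{n\times k}$ such that

$$
|B\xi|_1\ge\tfrac n4|\xi|_2\qquad\text{for all }\xi\in\mathbf R^k. \tag{14}
$$

Take independent uniform sign vectors $B_1,\dots,B_n$ as rows. For a unit vector $\xi$, the variable $B_i\cdot\xi$ has second moment one and fourth moment at most three. Hölder's inequality gives $\mathbf E|B_i\cdot\xi|\ge1/\sqrt3$.

The contraction inequality (Ledoux and Talagrand, 1991, Section 4.2) gives $\mathbf E\sup_{a\in A}\sum_i\varsigma_i|a_i|\le\mathbf E\sup_{a\in A}\sum_i\varsigma_ia_i$ for bounded $A\subset\mathbf R^n$ and independent uniform signs $\varsigma_i$. Together with symmetrization, it yields

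$$
\mathbf E\sup_{|\xi|_2=1}\Big(\mathbf E|B_1\cdot\xi|-\frac1n|B\xi|_1\Big)
\le2\,\mathbf E\Big|\frac1n\sum_i\varsigma_iB_i\Big|_2\le2\sqrt{k/n}=\frac14.
$$

Since $1/\sqrt3-1/4>1/4$, some $B$ satisfies (14). With $M=4/(\delta n\sqrt k)$, that inequality becomes

$$
\|\xi\|_{(2)}\le\delta\,|MB\xi|_1. \tag{15}
$$

**The core.** Let $V$ be the set of $v\in\mathbf Z^n$ with $|v-MB\xi|_\infty\le1$ for some $\xi\in Q$, and let $f(v)$ be one such $\xi$. By (15),

$$
\|f(v)-f(v')\|_{(2)}\le\delta(|v-v'|_1+2n).
$$

This is (3), since $m=2n$.

To sample $v\sim\mu$, draw $\xi$ uniformly from $Q$. Then round the coordinates of $MB\xi$ up or down, independently and without bias. Again by (15),

$$
\|f(v)-\xi\|_{(2)}\le2n\delta\le1/24. \tag{16}
$$

**The estimate.** Extend $\Gamma$ by zero to $\mathbf Z^n$, and let $\bar\Gamma$ be its multilinear interpolation on unit cells. The function

$$
\gamma(\xi)=\mathbf E[\Gamma(v)\mid\xi]=\bar\Gamma(MB\xi)
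$$

is Lipschitz. For almost every $\xi\in Q$, the point $MB\xi$ is interior to a unit cell, and all vertices of that cell lie in $V$. There, $\partial_i\bar\Gamma$ is a convex combination of differences of $\Gamma$ along edges, so $\|\partial_i\bar\Gamma\|_{(1)}\le\delta\sqrt k/12$. Since $|B_{ij}|=1$, the chain rule gives

$$
\frac1k\sum_{j=1}^k|\partial_j\gamma_j|\le M\sum_{i=1}^n\|\partial_i\bar\Gamma\|_{(1)}\le\frac13.
$$

Integrating by parts in each coordinate, we obtain

$$
\mathbf E\langle\Gamma(v),\xi\rangle=\mathbf E\langle\gamma(\xi),\xi\rangle
=\frac1k\sum_j\mathbf E\Big[\frac{1-\xi_j^2}2\,\partial_j\gamma_j(\xi)\Big]\le\frac16.
$$

On the other hand, $\mathbf E\langle\xi,\xi\rangle=1/3$. Since $|\xi|_\infty\le1$,

$$
\mathbf E\|\Gamma(v)-\xi\|_{(1)}\ge\mathbf E\langle\xi-\Gamma(v),\xi\rangle\ge\frac16.
$$

By (16), $\mathbf E_\mu\|\Gamma-f\|_{(1)}\ge\frac16-\frac1{24}=\frac18$. ∎

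*Proof of the lower bound in Theorem 3.2.* Let $c_0=10^{-4}$, and assume $\delta\le\eta\le c_0$. Put

$$
k=\Big\lfloor\min\big\{K/2,\ c_0\max\{\delta^{-2/3},\eta^{-1}\}\big\}\Big\rfloor,\qquad
\tau=\frac{\delta\sqrt k}{24}.
$$

Then $1\le k\le c_0/\delta$, so Lemma A.5 applies. Suppose a model $g$ on the resulting instance has $\operatorname{err}(g)\le\eta$ and $\operatorname{osc}_g\le\tau$ everywhere. By (2) and Lemma A.5, $D(g)\ge1/8$.

If $k\le c_0/\eta$, then (9) gives $D(g)\le512k\eta<1/8$. Otherwise $k\le c_0\delta^{-2/3}$, and (10) gives $D(g)\le4\eta+11k^{3/2}\delta<1/8$. Both cases are contradictions. Hence $T_K(\delta,\eta)\ge\delta\sqrt k/24$, which has the claimed order. ∎

### A.4 Extension at a prescribed scale

*Proof of Corollary 3.3.* For the upper bound, let $f:S\to\mathcal Y$ be 1-Lipschitz on a nonempty subset of a metric space $(\mathcal X,d_0)$. Extending by continuity, we may assume that $S$ is closed. Choose $q(x)\in S$ with $d_0(x,q(x))\le2d_0(x,S)$, and put $h=f\circ q$. For $x\in S$ and $z\in\mathcal X$,

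$$
\|h(x)-h(z)\|\le d_0(x,q(z))\le3d_0(x,z).
$$

With $d=3d_0$, the slack therefore vanishes on $S$.

The pointwise estimates in Proposition 2.3, Lemma A.2 and (8) use neither the measure nor separability. The soft cutoff and the map of Lemma A.2 both equal $h$ wherever $s=0$, so both extend $f$. Taking $\delta=3t$, their oscillations at scale $t$ are $O(t^{2/3})$ and $O(\sqrt Kt)$ respectively.

For the lower bound, let $\delta=t$ and $k=\lfloor\min\{K/2,c_0t^{-2/3}\}\rfloor$. Take the instance of the lattice core with the metric $t\,d_{\mathcal X}$, and let $S$ be level $m$. By (11), $h|_S$ is 1-Lipschitz. Suppose an extension $g$ has oscillation at most $\tau=t\sqrt k/24$ at scale $t$. Lemma A.5 gives $D(g)\ge1/8$. The last sentence of Lemma A.3 gives $D(g)\le2m\tau<1/8$, a contradiction. ∎

**Remark A.6** (the scale must be prescribed). There are no constants $L$ and $\alpha>1/2$, independent of $K$, such that every 1-Lipschitz map into $\mathcal Y$ has an $\alpha$-Hölder extension with constant $L$.

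To see this, fix $a\in(0,1)$ with $2L(2a)^\alpha\le1/32$. For small $\delta$, take the cube core with $m=\lceil a/\delta\rceil$ and a power of two $k\in[1/(a\delta),2/(a\delta))$. Give its instance the metric $\delta\,d_{\mathcal X}$. Such an extension $g$ of $h$ from level $m$ would satisfy $D(g)\le2L(m\delta)^\alpha\le1/32$. By (2) and Lemma A.4,

$$
2L\delta^\alpha>\frac1{4\sqrt k}>\sqrt{a\delta/32},
$$

which fails as $\delta\to0$.
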